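# ROUNDING PRESERVES BLOCK MAXIMA: A SHORT CONVERGENCE PROOF FOR QUANTIZED DECENTRALIZED MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RADeMuon is a decentralized Muon method that rounds parameters, gradients, and momentum at precisions depending on the client and the round. The original proof of its convergence theorem compares the stored momentum with four auxiliary sequences and follows rounding errors as they compound. We give a short, self-contained proof that does neither. The method's quantizer leaves one norm exactly unchanged, namely the Euclidean norm of the block maxima, and this norm also controls the rounding error. The analysis then reduces to three scalar recursions, all summed by the same one-line lemma. We recover the full theorem under a weaker margin condition, with no coefficient larger than the original one.

## 1 INTRODUCTION

Muon updates a matrix parameter along an approximately orthogonalized momentum. RADeMuon (Anonymous, 2026), which we call the source paper, combines this update with local steps, gossip averaging, and low-precision storage. Theorem 1 of that paper bounds a weighted average of nuclear gradient norms whenever an explicit descent margin $\Delta$ is positive.

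Three features account for most of the length of its proof. **(i) Compounding of rounding errors.** Rounding can enlarge the Frobenius norm of the momentum, which enlarges the bound on the next rounding error. Products of time-varying factors must then be carried across rounds. **(ii) Auxiliary momenta.** The tracking error is split into six parts by means of four auxiliary sequences, and each part needs a lemma. **(iii) Repeated network estimates.** The unrolled consensus error enters five of these lemmas, producing nested convolutions. We ask: *does the theorem need any of these three steps?*

Table 1: Comparison of the two proofs.

| | Source paper | This paper |
|---|---|---|
| Lemmas | 13 | 5, all proved here |
| Auxiliary momentum sequences | 4 | 0 |
| Products $\prod_\ell(1+\sqrt{q^M_{i,\ell}})^K$ | Yes | No |
| Martingale estimate for gradient noise | Yes | No |
| Products of mixing matrices | Yes | No |

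It needs none of them. Our contributions are the following.

- We measure the stored momentum in a norm that rounding preserves. In this norm it satisfies the same inequality as an unquantized moving average, which removes (i).
- We compare the stored momentum directly with the gradient at the round's average iterate. One number per round bounds noise, heterogeneity, local drift, and disagreement together, which removes (ii) and (iii).
- We obtain a sharper bound (Theorem 1), from which the source theorem follows by comparing coefficients (Corollary 1).

## 2 RELATED WORK

The algorithm, assumptions, and target bound are due to Anonymous (2026), whose proof is the only earlier one we know. We keep its outer step of applying smoothness once per round and absorbing gradient terms into a margin. Pairing a descent inequality with a direct recursion for the momentum error is the method of Cutkosky & Mehta (2020). It was extended to general norms by Kovalev (2025) and Pethick et al. (2025), and to inexact orthogonalization by Shulgin et al. (2025). Zhang et al. (2026) use the corresponding descent inequality for decentralized Muon. The Newton–Schulz residual estimate that we reprove is due to Kim & Oh (2026), and the consensus argument is standard (Lian et al., 2017).

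The closest centralized result is that of Tang et al. (2025), who analyze Muon with quantized weights, gradients, and momentum. In their relative-error model momentum errors compound, and they assume $\beta(1+q_M)<1$. Gupta et al. (2025) bound the one-step error of Muon with quantized momentum. The variance calculation for stochastic rounding is as in Alistarh et al. (2017). That blockwise scaling represents each block's largest entry exactly was noted by Dettmers et al. (2022). We use this familiar fact as a norm identity inside the momentum recursion.

## 3 METHOD

### 3.1 PROBLEM SETUP

There are $n$ clients with objectives $f_i(X)=\mathbb E_{\xi\sim\mathcal D_i}F_i(X;\xi)$ on $\mathbb R^{m\times d}$. Put $f=\frac1n\sum_i f_i$ and $r=\min\{m,d\}$. We use the standard relations
$$\|V\|_{\rm op}\le\|V\|_F\le\|V\|_*\le\sqrt r\,\|V\|_F,\qquad \|V\|_F\le\sqrt r\,\|V\|_{\rm op},\qquad |\langle V,Z\rangle|\le\|V\|_*\|Z\|_{\rm op}.$$

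### 3.2 ALGORITHM DESIGN

We restate the source algorithm, changing only its notation.

**Definition 1 (Quantizer).** Fix a partition of the matrix entries into blocks $I$ of size at most $s$. For an integer $b\ge2$, the map $\mathcal Q(V;b)$ rounds each entry of $V_I$ to an adjacent integer multiple of $\|V_I\|_\infty/(2^{b-1}-1)$, with the probabilities that preserve its mean. Grid points and zero blocks are unchanged.

**Definition 2 (Newton–Schulz map).** Set $\mathrm{NS}_\kappa(M;J)=U_J$, where
$$U_0=\frac{M}{\max\{1,\|M\|_F\}},\qquad U_{j+1}=p_\kappa(U_jU_j^\top)U_j,\qquad p_\kappa(\lambda)=\sum_{a=0}^{\kappa}\binom{2a}{a}\frac{(1-\lambda)^a}{4^a}.$$
The initial residual is $\delta(M)=\|\Pi-U_0U_0^\top\|_{\rm op}$, where $\Pi$ is the orthogonal projector onto the column space of $M$.

**Algorithm 1 (RADeMuon).** Start from $x_{i,0,0}=X_0$ and $M_{i,-1}=0$. Give local step $k$ of round $t$ the global index $\tau=tK+k$. In round $t=0,\dots,T-1$, client $i$ computes, for $k=0,\dots,K-1$,
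$$\begin{aligned}
y_{i,t,k}&=\mathcal Q(x_{i,t,k};b^x_{i,t}),\qquad v_{i,\tau}=\nabla F_i(y_{i,t,k};\xi_{i,\tau}),\\
M_{i,\tau}&=\mathcal Q\big(\beta M_{i,\tau-1}+(1-\beta)\mathcal Q(v_{i,\tau};b^g_{i,t});\,b^M_{i,t}\big),\\
O_{i,\tau}&=\mathrm{NS}_\kappa(M_{i,\tau};J),\qquad x_{i,t,k+1}=y_{i,t,k}-\eta_tO_{i,\tau}.
\end{aligned}$$
It then sends $y_{i,t,K}=\mathcal Q(x_{i,t,K};b^x_{i,t})$ and sets $x_{i,t+1,0}=\sum_jW^t_{ij}\,y_{j,t,K}$.

Our $x_{i,t,k}$, $y_{i,t,k}$, and $M_{i,tK+k}$ are the source paper's $\mathbf x_{i,t,k}$, $X^Q_{i,t,k}$, and $M^Q_{i,t,k+1}$. Sampling and rounding use fresh randomness. The inputs of the algorithm are deterministic; a random $X_0$ is handled by conditioning.

## 4 CONVERGENCE ANALYSIS

We state the hypotheses and results here and prove them in Appendix A.

### 4.1 ASSUMPTIONS AND BASIC GUARANTEES

**Assumption 1 (Smoothness).** We have $f^\star=\inf f>-\infty$. Each $f_i$ is differentiable, with $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L\|X-Y\|_{\rm op}$ for all $X,Y$.

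**Assumption 2 (Noise).** For all $i,X$, we have $\mathbb E\nabla F_i(X;\xi)=\nabla f_i(X)$ and $\mathbb E\|\nabla F_i(X;\xi)-\nabla f_i(X)\|_F^2\le\sigma_1^2$.

**Assumption 3 (Heterogeneity).** For all $i,X$, we have $\|\nabla f_i(X)-\nabla f(X)\|_F\le\sigma_2$.

**Assumption 4 (Mixing).** Each $W^t$ is symmetric and doubly stochastic, and $\|W^t-\mathbf 1\mathbf 1^\top/n\|_{\rm op}^2\le\rho<1$.

As in the source paper, $\delta_0<1$ denotes a constant bounding all the residuals $\delta(M_{i,\tau})$, and
$$\varepsilon_J=\delta_0^{(\kappa+1)^J},\qquad q(b)=\frac{s}{4(2^{b-1}-1)^2},\qquad q^c_{i,t}=q(b^c_{i,t})\quad(c\in\{x,g,M\}).$$

**Lemma 1 (An invariant norm).** *The norm $\|V\|_{\rm blk}=\big(\sum_I\|V_I\|_\infty^2\big)^{1/2}$ is at most $\|V\|_F$. For every outcome of the rounding,*
$$\|\mathcal Q(V;b)\|_{\rm blk}=\|V\|_{\rm blk}.\tag{1}$$
*Moreover, $\mathbb E\mathcal Q(V;b)=V$ and $\mathbb E\|\mathcal Q(V;b)-V\|_F^2\le q(b)\|V\|_{\rm blk}^2$. In particular, $\mathbb E\|\mathcal Q(V;b)-V\|_F\le\sqrt{q(b)}\,\|V\|_{\rm blk}$.*

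**Lemma 2 (Alignment).** *If $\delta(M)\le\delta_0$ and $O=\mathrm{NS}_\kappa(M;J)$, then $\|O\|_{\rm op}\le1$ and, for every $G$,*
$$\langle G,O\rangle\ge(1-\varepsilon_J)\|G\|_*-2\sqrt r\,\|M-G\|_F.\tag{2}$$

### 4.2 MAIN CONVERGENCE RESULT

Write
$$\bar x_t=\frac1n\sum_ix_{i,t,0},\qquad G_t=\nabla f(\bar x_t),\qquad g_t=\mathbb E\|G_t\|_*.$$
Sums over $t$ run from $0$ to $T-1$, and $0^0=1$. Put $\sigma=\sigma_1+\sigma_2$, $\gamma=1-\sqrt\rho$, $S_1=\sum_t\eta_t$, and $S_2=\sum_t\eta_t^2$. Parameter rounding enters through
$$A_t=\sum_{i=1}^n\sum_{k=0}^K\sqrt{q^x_{i,t}}\;\mathbb E\|x_{i,t,k}\|_F,\qquad B_t=\sum_{i=1}^n\sum_{k=0}^Kq^x_{i,t}\,\mathbb E\|x_{i,t,k}\|_F^2.$$
Gradient and momentum rounding enter through
$$\mathcal V_{i,t}=\sum_{u=t}^{T-1}\beta^{u-t}\sqrt{q^M_{i,u}},\qquad \omega_{i,t}=\frac{\beta}{K(1-\beta)}+\sqrt{q^g_{i,t}}+\frac{\mathcal V_{i,t}}{1-\beta},\qquad \theta=\max_t\frac{2\sqrt r}{n}\sum_i\omega_{i,t}.$$

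**Theorem 1.** *Under Assumptions 1–4, let $0\le\beta<1$ and $\eta_0\ge\dots\ge\eta_{T-1}>0$. If $\Gamma:=1-\varepsilon_J-\theta>0$, then*
$$\begin{aligned}
\Gamma\sum_t\eta_tg_t\le{}&\frac{f(X_0)-f^\star}{K}+3\sqrt r\,\sigma S_1+LK\Big(1+\frac{3r\sqrt n}{\gamma}\Big)S_2\\
&+\frac{3L\sqrt r}{\gamma}\sum_t\eta_tA_t+\frac{L(K+1)}{nK}\sum_tB_t.
\end{aligned}\tag{3}$$

The source paper's margin, defined in its equations (S.53) and (S.57), is
$$\Delta=\min_t\Big\{1-\frac{2\sqrt r}{K(1-\varepsilon_J)n}\sum_i\Big[\frac{\beta}{1-\beta}+3K\sqrt{q^g_{i,t}}+\frac{K\,\mathcal U_{i,t}}{1-\beta}\Big(1+\sqrt{q^g_{i,t}}\Big)\Big]\Big\},$$
where
$$\mathcal U_{i,t}=\sum_{u=t}^{T-1}\beta^{u-t}\sqrt{q^M_{i,u}}\prod_{\ell=t}^{u}\Big(1+\sqrt{q^M_{i,\ell}}\Big)^K.$$

**Corollary 1 (Theorem 1 of Anonymous, 2026).** *Under Assumptions 1–4, let $0\le\beta<1$ and $\eta_0\ge\dots\ge\eta_{T-1}>0$. If $\Delta>0$, then*
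$$\begin{aligned}
(1-\varepsilon_J)\Delta\sum_t\eta_tg_t\le{}&\frac{f(X_0)-f^\star}{K}+\big[6\sqrt r+(1-\varepsilon_J)(1-\Delta)\big]\sigma S_1\\
&+LrK\Big[(1+\varepsilon_J)^2+\frac{8(1+\varepsilon_J)}{(1-\beta)\gamma}+\frac{10\sqrt n(1+\varepsilon_J)}{\gamma}\Big]S_2\\
&+\frac{L\sqrt r}{\gamma}\Big[\frac{6}{\sqrt n(1-\beta)}+10\Big]\sum_t\eta_tA_t+\frac{L(K+1)}{nK}\sum_tB_t.
\end{aligned}\tag{4}$$

Dividing (4) by $(1-\varepsilon_J)\Delta S_1$ gives exactly inequality (22) of the source paper, where $S_1$ is written $T\bar\eta$.

**Remark 1.** The two bounds compare as follows.

- **Local steps.** With the other parameters fixed, $\mathcal U_{i,t}$ grows exponentially in $K$, so $\Delta<0$ for all large $K$. The margin $\Gamma$ is nondecreasing in $K$.
- **Momentum.** The right side of (3) has no factor $(1-\beta)^{-1}$.
- **Residual.** After normalization, both bounds keep a term proportional to $\sigma$ that does not decay with $T$. Neither gives convergence to exact stationarity when $\sigma>0$. This term is also why a first-moment bound on the gradient noise suffices.

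## 5 CONCLUSION

The RADeMuon theorem follows from one descent inequality and three scalar recursions: one for the spread of the clients, one for the size of the momentum, and one for its tracking error. The second has constant coefficients because rounding preserves block maxima. This shortens the proof and removes the exponential dependence on $K$ from the margin.

## AI USE STATEMENT

The proofs and text were produced by an AI system.

## A PROOF OF THEOREM 1

### A.1 PRELIMINARIES AND TECHNICAL LEMMAS

**Notation.** Let $[\tau]=\lfloor\tau/K\rfloor$ be the round containing step $\tau$. Sums over steps stop at $TK-1$. Let $e_{i,t,k}=y_{i,t,k}-x_{i,t,k}$ be the parameter rounding error.

**Proof of Lemma 1.** The bound $\|V\|_{\rm blk}\le\|V\|_F$ holds block by block. In block $I$, both $\pm\|V_I\|_\infty$ are grid points. Hence an entry of largest magnitude is unchanged, and no entry is rounded beyond that magnitude. This proves (1). Unbiased rounding on a grid of spacing $a$ has variance at most $a^2/4$. Summing over the at most $s$ entries of each block gives the second-moment bound, and Jensen's inequality gives the first-moment bound. □

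**Proof of Lemma 2.** If $M=0$, then $O=0$ and the claim is clear. Otherwise the nonzero singular values of $U_0$ lie in $(0,1]$. An iteration keeps the singular vectors and maps each such value $\nu$ to $\nu p_\kappa(\nu^2)>0$.

Put $u=1-\nu^2$, so that $0\le u\le\delta_0$ initially. The polynomial $p_\kappa(1-u)$ truncates the power series of $(1-u)^{-1/2}$, whose coefficients are positive. Its square therefore has nonnegative coefficients and agrees with $(1-u)^{-1}$ through degree $\kappa$, and
$$1+u+\dots+u^\kappa\le p_\kappa(1-u)^2\le(1-u)^{-1}.$$
Multiplying by $1-u$ shows that the next value of $u$ lies in $[0,u^{\kappa+1}]$. After $J$ iterations, $1\ge\nu\ge\nu^2\ge1-\varepsilon_J$. Thus $\|O\|_{\rm op}\le1$ and $\langle M,O\rangle\ge(1-\varepsilon_J)\|M\|_*$, so
$$\langle G,O\rangle\ge(1-\varepsilon_J)\|M\|_*-\|M-G\|_*\ge(1-\varepsilon_J)\|G\|_*-2\|M-G\|_*.$$
Finish with $\|\cdot\|_*\le\sqrt r\|\cdot\|_F$. □

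By (1) and $\|O_{i,\tau}\|_{\rm op}\le1$, the parameters are bounded over the finite horizon. Together with Assumptions 1 and 2, this makes all expectations below finite.

**Lemma A.1 (Summation).** *Let $0\le\lambda<1$. Let $\alpha_j,c_j,w_j$, for $j\ge0$, be finite nonnegative sequences with $\alpha_j$ non-increasing. If $u_{-1}=0$ and $u_j\le\lambda u_{j-1}+w_j$, then*
$$\sum_j\alpha_jc_ju_j\le\sum_l\alpha_lw_l\sum_{j\ge l}\lambda^{j-l}c_j.$$
*In particular, $\sum_j\alpha_ju_j\le(1-\lambda)^{-1}\sum_j\alpha_jw_j$.*

*Proof.* Insert $u_j\le\sum_{l\le j}\lambda^{j-l}w_l$, use $\alpha_j\le\alpha_l$, and exchange the sums. □

**Lemma A.2 (One error bound per round).** *There are numbers $h_t\ge0$ such that, for every client $i$ and every step $\tau$ of round $t$,*
$$\mathbb E\|v_{i,\tau}-G_t\|_F\le h_t,\qquad \mathbb E\|G_{t+1}-G_t\|_F\le h_t,\tag{5}$$
*and*
$$\sum_t\eta_th_t\le\sigma S_1+\frac L\gamma\Big(\sum_t\eta_tA_t+K\sqrt{nr}\,S_2\Big).\tag{6}$$

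*Proof.* For an $n$-tuple of matrices, write $\|(Z_i)_i\|=(\sum_i\|Z_i\|_F^2)^{1/2}$. Define
$$D_t=\max_{0\le k\le K}\mathbb E\big\|(y_{i,t,k}-\bar x_t)_i\big\|,\qquad D_{-1}=0,\qquad h_t=\sigma+LD_t.$$
Pass from $v_{i,\tau}$ to $\nabla f_i(y_{i,t,k})$, then to $\nabla f_i(\bar x_t)$, then to $G_t$. In expected Frobenius norm, these moves cost at most $\sigma_1$, $LD_t$, and $\sigma_2$. This is the first bound in (5). Mixing preserves averages, so $\bar x_{t+1}=\frac1n\sum_iy_{i,t,K}$. Hence $\mathbb E\|\bar x_{t+1}-\bar x_t\|_F\le D_t$, and smoothness gives the second bound.

To prove (6), write
$$y_{i,t,k}-\bar x_t=(x_{i,t,0}-\bar x_t)+\sum_{j=0}^ke_{i,t,j}-\eta_t\sum_{j=0}^{k-1}O_{i,tK+j}.\tag{7}$$
The first term vanishes for $t=0$. For $t\ge1$ it equals $\sum_j(W^{t-1}_{ij}-\frac1n)(y_{j,t-1,K}-\bar x_{t-1})$, so its expected tuple norm is at most $\sqrt\rho\,D_{t-1}$ by Assumption 4. Lemmas 1 and 2 bound the other two terms, giving
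$$D_t\le\sqrt\rho\,D_{t-1}+A_t+\eta_tK\sqrt{nr}.$$
Lemma A.1 now yields (6). □

**Lemma A.3 (Tracking).** *Put $H_t=g_t+h_t$. For every client $i$,*
$$\sum_\tau\eta_{[\tau]}\,\mathbb E\|M_{i,\tau}-G_{[\tau]}\|_F\le K\sum_t\eta_t\,(h_t+\omega_{i,t}H_t).\tag{8}$$

*Proof.* Drop the index $i$. By (5), $\mathbb E\|v_\tau\|_F\le H_{[\tau]}$.

*Size of the momentum.* Let $\mu_\tau=\mathbb E\|M_\tau\|_{\rm blk}$. By (1), neither rounding in the momentum update changes this norm. The triangle inequality therefore gives
$$\mu_\tau\le\beta\mu_{\tau-1}+(1-\beta)H_{[\tau]},\qquad\mu_{-1}=0.\tag{9}$$
By Lemma A.1,
$$\sum_\tau\eta_{[\tau]}\sqrt{q^M_{[\tau]}}\,\mu_\tau\le\sum_\tau\eta_{[\tau]}H_{[\tau]}\sum_{j\ge\tau}(1-\beta)\beta^{j-\tau}\sqrt{q^M_{[j]}}\le K\sum_t\eta_t\mathcal V_tH_t.\tag{10}$$
For the last inequality, note that the steps $j\ge\tau$ of round $u$ satisfy $j-\tau\ge u-[\tau]$. Their weights $(1-\beta)\beta^{j-\tau}$ thus sum to at most $\beta^{u-[\tau]}$.

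*Error of the momentum.* Write $M_\tau=\beta M_{\tau-1}+(1-\beta)v_\tau+z_\tau$, where $z_\tau$ collects the two rounding errors. The input of the outer quantizer has the same block norm as its output $M_\tau$. Applying Lemma 1 conditionally to each call gives
$$\mathbb E\|z_\tau\|_F\le(1-\beta)\sqrt{q^g_{[\tau]}}\,H_{[\tau]}+\sqrt{q^M_{[\tau]}}\,\mu_\tau.\tag{11}$$
Set $G_{-1}=0$ and $R_\tau=M_\tau-G_{[\tau]}$. Then $R_{-1}=0$ and
$$R_\tau=\beta R_{\tau-1}+\beta\big(G_{[\tau-1]}-G_{[\tau]}\big)+(1-\beta)\big(v_\tau-G_{[\tau]}\big)+z_\tau.\tag{12}$$
The gradient difference vanishes except at the first step of a round. By (5) and $\eta_t\le\eta_{t-1}$,
$$\sum_\tau\eta_{[\tau]}\mathbb E\|G_{[\tau-1]}-G_{[\tau]}\|_F\le\eta_0g_0+\sum_{t=1}^{T-1}\eta_th_{t-1}\le\sum_t\eta_tH_t.\tag{13}$$
Take expected Frobenius norms in (12) and apply Lemma A.1. Bounding the three forcing terms by (13), (5), and (10)–(11), respectively, we get
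$$\sum_\tau\eta_{[\tau]}\mathbb E\|R_\tau\|_F\le\sum_t\eta_t\Big[\frac{\beta}{1-\beta}H_t+Kh_t+K\Big(\sqrt{q^g_t}+\frac{\mathcal V_t}{1-\beta}\Big)H_t\Big],$$
which is (8). □

### A.2 PROOF OF THEOREM 1

Averaging (7) over the clients at $k=K$ gives $\bar x_{t+1}-\bar x_t=\bar e_t-\eta_t\bar O_t$, where
$$\bar e_t=\frac1n\sum_i\sum_{k=0}^Ke_{i,t,k},\qquad \bar O_t=\frac1n\sum_i\sum_{k=0}^{K-1}O_{i,tK+k}.$$
The matrix $G_t$ is determined before any rounding in round $t$, so $\mathbb E\langle G_t,\bar e_t\rangle=0$. Cauchy–Schwarz and Lemma 1 give $\mathbb E\|\bar e_t\|_F^2\le(K+1)B_t/n$. Lemma 2 gives $\|\bar O_t\|_{\rm op}\le K$.

Integrating Assumption 1 along a segment gives $f(X+Z)\le f(X)+\langle\nabla f(X),Z\rangle+\frac L2\|Z\|_{\rm op}^2$. With $\frac12(a+b)^2\le a^2+b^2$, we obtain
$$\eta_t\,\mathbb E\langle G_t,\bar O_t\rangle\le\mathbb Ef(\bar x_t)-\mathbb Ef(\bar x_{t+1})+LK^2\eta_t^2+\frac{L(K+1)}nB_t.$$
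Sum over $t$ and divide by $K$. By (2), (8), and the definition of $\theta$, the resulting left side is at least
$$\sum_t\eta_t\big[(1-\varepsilon_J)g_t-2\sqrt r\,h_t-\theta(g_t+h_t)\big].$$
The function values on the right telescope, so
$$\Gamma\sum_t\eta_tg_t\le\frac{f(X_0)-f^\star}K+(2\sqrt r+\theta)\sum_t\eta_th_t+LKS_2+\frac{L(K+1)}{nK}\sum_tB_t.$$
Since $\Gamma>0$, we have $\theta<1\le\sqrt r$. Replacing $2\sqrt r+\theta$ by $3\sqrt r$ and inserting (6) proves (3). □

**Proof of Corollary 1.** Since $\mathcal V_{i,t}\le\mathcal U_{i,t}$, the square bracket in the definition of $\Delta$ is at least $K\omega_{i,t}$. Hence $\Gamma\ge(1-\varepsilon_J)\Delta>0$. Theorem 1 therefore applies, and the left side of (4) is at most that of (3). On the right, the first and last terms agree. The other three terms of (3) are at most their counterparts in (4), because $\Delta\le1$, $r\ge1$, and $\varepsilon_J\ge0$. □

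**Remark 2 (Other quantizers).** Using (1) costs no generality in Corollary 1. Suppose we know only that each quantizer call is unbiased with $\mathbb E\|\mathcal Q(V;b)-V\|_F^2\le q(b)\|V\|_F^2$. Let $\mu_\tau$ be the expected Frobenius norm of the momentum before rounding. Then (11) still holds, and the two terms on the right of (9) gain the factors $1+\sqrt{q^M_{[\tau-1]}}$ and $1+\sqrt{q^g_{[\tau]}}$, respectively.

On unrolling, the contribution of a step in round $t$ to a step in round $u$ grows by a factor of at most $(1+\sqrt{q^g_t})\prod_{\ell=t}^u(1+\sqrt{q^M_\ell})^K$. Thus (10) holds with $(1+\sqrt{q^g_t})\,\mathcal U_t$ in place of $\mathcal V_t$. The resulting margin is still at least $(1-\varepsilon_J)\Delta$, and the rest of the proof is unchanged.
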